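\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\inner}[2]{\langle#1,#2\rangle}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\conv}{\mathrm{conv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\title{Multiobjective optimization with an M-convex function\\ and many binary linear functions}
\author{Claude}
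\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  \noindent Fukuda, Iwata, and Nakagawa gave efficient algorithms for biobjective optimization with an M-convex function and a linear function with binary coefficients. In this paper, we let the number of binary linear functions be part of the input. As the M-convex function, we take the indicator function of a partition matroid whose bases contain one element of each part, and we measure time in terms of the combined size $N$ of the input and the Pareto optimal value set. First, assuming the exponential time hypothesis, we show that for some $c>0$ this set cannot be computed in time $2^{2^{c\sqrt{\log N}}}$. Second, we show that this bound is nearly sharp for these matroids, since dynamic programming takes time $2^{2^{\cO(\sqrt{\log N\log\log N})}}$. The reason is that every Pareto optimal value is attained within $2^{\cO(\sqrt{\log N\log\log N})}$ exchanges of a supported solution. An example shows that this distance is best possible up to the constant in the exponent.
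\end{abstract}


\section{Introduction}

A multiobjective combinatorial problem may have exponentially many Pareto optimal values. An algorithm that lists them is therefore regarded as efficient if it is \emph{output-polynomial}, that is, if its running time is polynomial in the size of the input and the output together~\cite{BEMM17}.

Matroids admit efficient algorithms when one of two objectives has a simple form. Gorski et al.~\cite{GKS23} combined a linear cost with a linear function whose coefficients are binary, and Klamroth et al.~\cite{KSS23} combined it with an ordinal objective. Fukuda et al.~\cite{FIN25} replaced the linear cost by an M-convex or M$^\natural$-convex function. With one binary linear function, they proved that all Pareto optimal values are supported and can be visited by single exchanges. With a lexicographic objective on a g-matroid, they obtained an output-polynomial algorithm for any number of categories. They proposed increasing the number of binary linear functions as a direction for further research.

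For a fixed number $k$ of binary linear functions and a $0$-$1$ effective domain, polynomial time is still possible. The elements fall into at most $2^k$ classes according to their coefficients. As in Papadimitriou and Yannakakis~\cite{PY82}, one can guess how many elements are taken from each class, and then apply valuated matroid intersection~\cite{Mur96}. The question is thus whether an output-polynomial algorithm exists when $k$ is part of the input.

In this paper, we give a negative answer under the exponential time hypothesis (ETH). It holds for one of the simplest M-convex functions, the indicator function of a partition matroid whose bases contain one element of each part. For these matroids, we also determine the complexity almost exactly. If $N$ is the size of the input plus the number of Pareto optimal values, then under ETH the best possible running time is
\[
  2^{2^{(\log N)^{1/2+o(1)}}}.
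\]
This function grows faster than every quasi-polynomial, and more slowly than $2^{N^{\varepsilon}}$ for every $\varepsilon>0$.

We first prove the lower bound (Theorem~\ref{theo:lower}). The closest earlier result that we know is due to B\"okler et al.~\cite{BEMM17}, who ruled out output-polynomial algorithms for biobjective shortest paths unless $\mathcal{P}=\mathcal{NP}$. They encode a knapsack problem and add two paths that dominate all its non-solutions. We borrow the idea of such dominating solutions, but two new difficulties arise. In a partition matroid, every mixture of an added solution with an original one is feasible, and all these mixtures must be dominated by few solutions. Moreover, large coefficients are not available. Our construction overcomes both difficulties with logarithmically many auxiliary objectives. The bound carries over to the branching and matching problems of~\cite{FIN25} with many binary costs, and to spanning trees with binary costs.

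We then prove the upper bound, which is unconditional (Theorem~\ref{theo:upper}). It rests on a proximity theorem for the same partition matroids: every Pareto optimal value is attained within $2^{\cO(\sqrt{\log N\log\log N})}$ exchanges of a supported solution (Theorem~\ref{theo:proximity}). Known proximity bounds for integer programs~\cite{EW20} and for matroids with linear constraints~\cite{ERW24} are exponential in the number of constraints, and give no information when there are as many objectives as elements. Our bound depends on $N$ instead, and it is optimal up to the constant in the exponent (Proposition~\ref{prop:example}).

The paper is organized as follows. Section~\ref{sec:preliminaries} introduces the problem and the results that we quote. Section~\ref{sec:lower} contains the lower bound and its applications. Section~\ref{sec:upper} contains the proximity theorem, the algorithm, and the extremal example. Section~\ref{sec:conclusion} lists some remaining questions.


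\section{Preliminaries}
\label{sec:preliminaries}

We write $[n]:=\{1,\ldots,n\}$, and $\log$ is the logarithm to base $2$. The $r$-th component of a vector $x$ is $x(r)$, its restriction to an index set $J$ is $x_J$, and $\supp(x):=\{r\mid x(r)>0\}$. The $r$-th unit vector is $\chi_r$, and $\mathbf{1}$ is the all-one vector. Inequalities between vectors are componentwise.

\subsection{Multiobjective optimization on partition matroids}

Let a finite set $E$ be partitioned into nonempty \emph{parts} $E_1,\ldots,E_n$, and let $\B$ be the family of sets that contain exactly one element of each part. Then $\B$ is the base family of a partition matroid, and its indicator function is M-convex, hence also M$^\natural$-convex~\cite{Mur03}. Given $b\colon E\to\{0,1\}^k$, we put $b(X):=\sum_{e\in X}b(e)$ and consider the following problem with $k$ binary linear functions:
\begin{align}
  \min \quad & b(X) \label{prob:PMB} \tag{PMB}\\
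  \mbox{s.t.} \quad & X\in\B. \nonumber
\end{align}
A base $X$ is \emph{Pareto optimal} if no base $Y$ satisfies $b(Y)\le b(X)$ and $b(Y)\ne b(X)$. In this case, $b(X)$ is a \emph{Pareto optimal value}. A base and its value are \emph{supported} if the base minimizes $\inner{w}{b(\cdot)}$ for some $w$ with strictly positive components. Supported bases are Pareto optimal.

The task is to list the Pareto optimal values. We denote their number by $P$, and put
\[
  N:=|E|+k+P.
\]
This number is polynomially related to the total encoding length of the input and the output. For $I\subseteq[n]$, the \emph{subproblem on $I$} is obtained by keeping only the parts $E_i$ with $i\in I$.

\subsection{Quoted results}

The exponential time hypothesis asserts that, for some $\varepsilon>0$, no deterministic algorithm solves 3-SAT with $n$ variables in $\cO(2^{\varepsilon n})$ time. It implies that 3-colorability of graphs with $n$ vertices cannot be decided in $2^{o(n)}$ time~\cite{IPZ01}.

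Alon and Vu~\cite{AV97} proved that the largest absolute value of an entry of $A^{-1}$, over all nonsingular matrices $A\in\{0,1\}^{t\times t}$, is $t^{(1/2+o(1))t}$.

The Steinitz lemma~\cite{GS80} states that vectors in $[-1,1]^d$ with sum zero can be ordered so that all partial sums lie in $[-d,d]^d$. We use the following standard consequence; see~\cite{EW20} for arguments of this kind.

\begin{lemma}
  \label{lem:steinitz}
  A finite family of vectors in $\{0,\pm1\}^d$ with sum $v$ has a subfamily with sum $v$ and at most $\|v\|_1(2d+1)^d$ members.
\end{lemma}

\begin{proof}
  Append $\|v\|_1$ signed unit vectors with sum $-v$, and partition the enlarged family into minimal nonempty subfamilies with sum zero. The partial sums of such a subfamily are distinct in any order, so it has at most $(2d+1)^d$ members by the Steinitz lemma. Take the original vectors of those subfamilies that contain an appended vector.
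\end{proof}


\section{A lower bound for many binary linear functions}
\label{sec:lower}

In this section, we turn a graph into an instance of~\eqref{prob:PMB} whose Pareto optimal values reveal whether the graph is 3-colorable, and which has few such values if it is not. Each element will have a \emph{mode}. The first lemma tests, with few binary coordinates, whether all elements of a base have the same mode. Its use of sums of squares goes back to Behrend~\cite{Beh46}.

\begin{lemma}
  \label{lem:agreement}
  Let $n,D\ge2$. In time polynomial in $n$ and $D$, one can compute $m'=\cO(\log(nD))$, a vector $a^*\in\Z^{m'}$, and vectors $a_i(\mu)\in\{0,1\}^{m'}$ for $i\in[n]$ and $\mu\in\{0,\ldots,D-1\}$, such that
  \[
    \sum_{i=1}^n a_i(\mu_i)=a^* \quad\Leftrightarrow\quad \mu_1=\cdots=\mu_n .
  \]
\end{lemma}

\begin{proof}
  Let $\psi(\mu):=\mu+nD\mu^2$. We use two blocks of coordinates, each long enough for the binary digits of $n\psi(D)$. For each $i\in[n-1]$, write the digits of $i\psi(\mu)$ into $a_i(\mu)$, and the complements of these digits into $a_{i+1}(\mu)$. Use the first block if $i$ is odd, and the second block if $i$ is even. No block of a vector is written twice, and unwritten blocks are zero. If all $\mu_i$ are equal, each $i\in[n-1]$ contributes $\mathbf{1}$ to its block. The sum is then a vector $a^*$ that does not depend on the common mode.

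  Conversely, suppose that the sum is $a^*$. Multiplying each coordinate by the power of two that it represents, and adding over both blocks, we get
  \[
    0=\sum_{i=1}^{n-1} i\bigl(\psi(\mu_i)-\psi(\mu_{i+1})\bigr)
     =\sum_{i=1}^{n}(\mu_i-\mu_n)+nD\sum_{i=1}^{n}(\mu_i^2-\mu_n^2).
  \]
  The first sum on the right has absolute value less than $nD$, so both sums vanish. It follows that $\sum_i(\mu_i-\mu_n)^2=0$.
\end{proof}

The second lemma lets two parts give up prescribed vectors, provided that a third part absorbs the difference. Both replacements increase a certain residue by one. This will prevent any replacement when no such third part is available.

\begin{lemma}
  \label{lem:absorb}
  Let $n\ge2$. In $n^{\cO(\log n)}$ time, one can compute integers $q>n$ and $m=\cO(\log n)$, vectors $u_1,\ldots,u_n\in\{0,1\}^m$, and a group homomorphism $\varphi\colon\Z^m\to\Z/q\Z$ with the following property. For all distinct $i,j\in[n]$, all $f\in\{0,1\}^m$, and all $p\in[m]$, there exist $s,s',f'\in\{0,1\}^m$ such that
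  \[
    s+s'+f'=u_i+u_j+f,\quad f'(p)=f(p),\quad
    \varphi(s)=\varphi(u_i)+1,\quad \varphi(s')=\varphi(u_j)+1 .
  \]
\end{lemma}

\begin{proof}
  Let $q$ be a prime with $n<q\le2n$, and let $\alpha:=\lceil4\log n\rceil+2$. A Hamming ball of radius $\alpha$ in $\{0,1\}^{8\alpha}$ has at most $(8\mathrm{e})^\alpha<2^{5\alpha}$ points. Hence we can greedily choose $\bar u_1,\ldots,\bar u_n\in\{0,1\}^{8\alpha}$ so that, for $i\ne j$, the set $W_{ij}$ of positions where $\bar u_i$ and $\bar u_j$ differ has at least $\alpha$ members.

  Give the $8\alpha$ positions independent uniform weights in $\Z/q\Z$. The total weights of the nonempty subsets of $W_{ij}$ are uniform and pairwise independent. By Chebyshev's inequality, they all miss a given residue with probability at most $q/(2^\alpha-1)$. Since $\binom n2q^2<2^\alpha-1$, there are weights for which the subsets of every $W_{ij}$ realize every residue. We find such weights by trying all $q^{8\alpha}$ possibilities.

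  Let $m:=24\alpha$, and let $u_i$ consist of three copies of $\bar u_i$. Let $\varphi$ be the weighted sum of the coordinates, with the above weights in each copy. Given $i,j,f,p$, let $W$ and $W'$ be two of the three copies of $W_{ij}$ that do not contain $p$. Outside $W\cup W'$, let $(s,s',f')$ agree with $(u_i,u_j,f)$. On $W$, put $s'=f$ and $f'=\mathbf{1}-s$, leaving $s$ free. On $W'$, put $s=f$ and $f'=\mathbf{1}-s'$, leaving $s'$ free. Since $u_i+u_j=\mathbf{1}$ on $W\cup W'$, the first two conditions hold. Finally, choose $s$ on $W$ and $s'$ on $W'$ to obtain the required residues.
\end{proof}

We now describe the instance. Let $G$ be a simple graph on $[n]$ with at least one edge, and let $\Gamma$ be the set of pairs formed by an edge and one of three colors. Take the data of Lemma~\ref{lem:absorb}, and put $y^*:=\sum_i u_i$. The modes are
\begin{itemize}
  \item the mode $0$,
  \item a mode $(p,+)$ for each $p\in[m]$ with $y^*(p)<n$,
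  \item a mode $(p,-)$ for each $p\in[m]$ with $y^*(p)>0$, and
  \item a mode $\gamma$ for each $\gamma\in\Gamma$.
\end{itemize}
We number these $\cO(n^2)$ modes and apply Lemma~\ref{lem:agreement}. An element $e\in E_i$ has a mode $\mu$, a \emph{word} $s\in\{0,1\}^m$, and a \emph{load} $l\in\{0,1\}^\Gamma$. Its coefficient vector is
\[
  b(e):=\bigl(a_i(\mu),\ \mathbf{1}-a_i(\mu),\ s,\ \mathbf{1}-s,\ l\bigr).
\]
The part $E_i$ consists of the following elements.
\begin{enumerate}
  \item[(a)] For each color, a \emph{color element} with mode $0$ and word $u_i$. Its load is one exactly on the pairs formed by this color and an edge incident to $i$.
  \item[(b)] For each word $s$ with $\varphi(s)=\varphi(u_i)+1$, a \emph{blank element} with mode $0$, word $s$, and load zero.
  \item[(c)] For each mode $(p,\pm)$ and each word $s$, an element with load zero, subject to one restriction. In mode $(p,+)$, we require $s(p)=1$ if $i\le y^*(p)+1$. In mode $(p,-)$, we require $s(p)=0$ if $i\le n-y^*(p)+1$.
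  \item[(d)] For each mode $\gamma\in\Gamma$ and each word $s$, an element whose load is $\chi_\gamma$ if $i\le2$, and zero otherwise.
\end{enumerate}
Both $|E|$ and $k$ are polynomial in $n$, and the instance can be built in $n^{\cO(\log n)}$ time.

If the elements of a base have modes $\mu_i$ and words $s_i$, we call $(\sum_i a_i(\mu_i),\sum_i s_i)$ its \emph{signature}. Its \emph{load} is the sum of the loads of its elements. Because $b$ includes the complemented coordinates, $b(Y)\le b(X)$ holds if and only if $X$ and $Y$ have the same signature and the load of $Y$ is at most that of $X$. We identify the colorings of $G$ with the bases that consist of color elements.

\begin{proposition}
  \label{prop:target}
  A base has signature $(a^*,y^*)$ and load at most $\mathbf{1}$ if and only if it is a proper coloring.
\end{proposition}

\begin{proof}
  A proper coloring clearly has both properties. Conversely, take a base with both properties. By Lemma~\ref{lem:agreement}, its elements have a common mode. In mode $(p,+)$, the $p$-th component of the sum of the words would exceed $y^*(p)$, and in mode $(p,-)$ it would be less than $y^*(p)$. In mode $\gamma$, the load would be $2\chi_\gamma$. Thus, the mode is $0$. Applying $\varphi$ to the sum of the words, we see that the number of blank elements is divisible by $q>n$, and hence is zero. The base is therefore a coloring, and the bound on the load says that it is proper.
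\end{proof}

The next result controls all other bases, including those that mix different modes.

\begin{proposition}
  \label{prop:dominate}
  If a base $X$ is not a proper coloring, then there exists a base $Y$ with $b(Y)\le b(X)$ that contains at most one color element. Consequently, $N=n^{\cO(\log n)}$ if $G$ is not 3-colorable.
\end{proposition}

\begin{proof}
  First, assume that $X$ contains an element $e$ whose mode is not $0$, and let $f$ be its word. Suppose that $X$ has color elements in two parts $E_i$ and $E_j$. Apply Lemma~\ref{lem:absorb}, where $p$ is the position named in the mode of $e$ if this mode is $(p,\pm)$, and is arbitrary otherwise. Replace the two color elements by the blank elements with words $s$ and $s'$. Replace $e$ by the element of the same part and mode with word $f'$, which exists because $f'(p)=f(p)$. The signature is unchanged, and the load does not increase. Repeating this step, we obtain $Y$.

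  Next, assume that all elements of $X$ have mode $0$, and that the sum $y$ of their words differs from $y^*$. If $y(p)>y^*(p)$ for some $p$, define words $s_i$ by setting $s_i(p')=1$ if and only if $i\le y(p')$, for each $p'\in[m]$. These words are allowed in mode $(p,+)$, and their sum is $y$. They give a base $Y$ with signature $(a^*,y)$ and load zero. If $y(p)<y^*(p)$ for some $p$, we use the mode $(p,-)$ in the same way, setting $s_i(p')=0$ if and only if $i\le n-y(p')$.

  In the remaining case, all modes are $0$ and the words sum to $y^*$. As in the previous proof, $X$ is then a coloring. It is not proper, so its load is $2$ at some $\gamma\in\Gamma$. Let $Y$ consist of the elements with mode $\gamma$ and words $u_1,\ldots,u_n$. It has the same signature as $X$, and its load is $2\chi_\gamma$.

  If $G$ is not 3-colorable, every Pareto optimal value is thus attained by a base with at most one color element. Such bases have at most $(n+1)^{m+m'}$ signatures and at most $(3n+1)(|\Gamma|+1)^2$ loads. Since $m+m'=\cO(\log n)$, the last assertion follows.
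\end{proof}

We obtain the lower bound by running a hypothetical algorithm with a time limit, as in~\cite{BEMM17,LLR80}.

\begin{theorem}
  \label{theo:lower}
  There is a constant $c>0$ such that, unless ETH fails, no deterministic algorithm lists the Pareto optimal values of~\eqref{prob:PMB} in $\cO\bigl(2^{2^{c\sqrt{\log N}}}\bigr)$ time. Moreover, no deterministic algorithm does so in $2^{(\log N)^{\cO(1)}}$ time, unless every problem in $\mathcal{NP}$ can be solved in quasi-polynomial time.
\end{theorem}

\begin{proof}
  By Proposition~\ref{prop:dominate}, there is a constant $C$ such that $N\le N_0:=2^{C\log^2n}$ whenever $G$ is not 3-colorable. Suppose that an algorithm has a time bound $T(N)$ of one of the two stated forms. Given $G$, build the instance and run the algorithm for $T(N_0)$ steps. If it does not stop, then $G$ is 3-colorable. If it stops, then by Proposition~\ref{prop:target}, the graph is 3-colorable if and only if some listed value has signature $(a^*,y^*)$ and load at most $\mathbf{1}$.

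  For $c:=1/(2\sqrt C)$, the first time bound gives $T(N_0)=\cO(2^{\sqrt n})$, which contradicts ETH. The second one gives a quasi-polynomial algorithm for 3-colorability, which is $\mathcal{NP}$-complete.
\end{proof}

\subsection*{Application to branchings, matchings, and spanning trees}

Theorem~\ref{theo:lower} applies to every class of M-convex or M$^\natural$-convex functions that contains the above indicator functions. It also covers both applications in~\cite{FIN25}, when the single binary cost is replaced by arbitrarily many.

For bipartite matching with edge and vertex costs, take the vertex classes $E$ and $[n]$, and join each $e\in E_i$ to $i$ by an edge of cost zero. The subsets of $E$ that can be matched onto $[n]$ are exactly the members of $\B$.

For branching with arc and root costs, let every element of $E$ be a possible root, and place a directed cycle of cost zero on each part. The root sets of branchings are the sets that meet every part. Since $b$ is nonnegative, the Pareto optimal values are again those of~\eqref{prob:PMB}.

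Finally, $\B$ is the family of spanning trees of a path whose $i$-th edge is replaced by the parallel edges $E_i$. Hence the theorem also holds for the multiobjective spanning tree problem with binary costs.


\section{A nearly matching upper bound on partition matroids}
\label{sec:upper}

In this section, we prove the proximity theorem and derive an algorithm from it. The idea is to construct a weight vector for which a given Pareto optimal base is optimal in almost every part. We refine the weights step by step, giving up a few parts each time. The number of steps is bounded by means of two quantities, which we introduce first.

Let $S_i:=\{b(e)\mid e\in E_i\}$. Translating $S_i$ by an integer vector shifts all values by the same amount, and we allow such translations. The difference of two members of $S_i$ always lies in $\{0,\pm1\}^k$. A \emph{selection} on $I\subseteq[n]$ is a tuple $(s_i)_{i\in I}$ with $s_i\in S_i$, and its \emph{value} is $\sum_{i\in I}s_i$. We say that a vector \emph{minimizes $w$} on a set if it minimizes $\inner{w}{\cdot}$ there. The value of a selection minimizes $w$ on a sum of sets if and only if each component minimizes $w$ on its own set.

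\begin{definition}
  Let $\lambda\in\Re^k$ be nonnegative, let $J:=\supp(\lambda)$, and let $I\subseteq[n]$. We denote by $F_i(\lambda)$ the set of minimizers of $\lambda$ on $S_i$. A vector $w\in\Re^k$ is \emph{$\lambda$-admissible} if $w(r)>0$ for all $r\notin J$. We define
  \begin{align*}
    \cV(\lambda,I)&:=\Bigl\{\sum_{i\in I}s_i \Bigm| \mbox{for some $\lambda$-admissible $w$, each $s_i$ minimizes $w$ on $F_i(\lambda)$}\Bigr\},\\
    d(\lambda,I)&:=\dim\mathrm{span}\{(s-s')_J\mid s,s'\in F_i(\lambda),\ i\in I\}.
  \end{align*}
\end{definition}

Note that $\cV(0,I)$ is the set of supported values of the subproblem on $I$.

\begin{lemma}
  \label{lem:monotone}
  Let $\lambda\ge0$, $J:=\supp(\lambda)$, and $I\subseteq[n]$.
  \begin{enumerate}
    \item[(i)] For $i\in I$, we have $|\cV(\lambda,I\setminus\{i\})|\le|\cV(\lambda,I)|$. If $d(\lambda,I\setminus\{i\})<d(\lambda,I)$, then $2|\cV(\lambda,I\setminus\{i\})|\le|\cV(\lambda,I)|$.
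    \item[(ii)] Let $w(r)\ge0$ for all $r\notin J$, and let $\lambda':=\lambda+\varepsilon w$ with $\varepsilon>0$ sufficiently small. Then $\lambda'\ge0$, $\supp(\lambda')=J\cup\supp(w)$, the set $F_i(\lambda')$ consists of the minimizers of $w$ on $F_i(\lambda)$, and $\cV(\lambda',I)\subseteq\cV(\lambda,I)$.
    \item[(iii)] We have $1\le|\cV(\lambda,I)|\le P$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) For each $y\in\cV(\lambda,I\setminus\{i\})$, fix a $\lambda$-admissible $w_y$ that yields $y$. Let $\pi_y$ be the lexicographically smallest minimizer of $w_y$ on $F_i(\lambda)$. Then $y+\pi_y\in\cV(\lambda,I)$. If $y+\pi_y=y'+\pi_{y'}$, then $\pi_{y'}$ minimizes $w_y$ and $\pi_y$ minimizes $w_{y'}$ on $F_i(\lambda)$. Hence $\pi_y=\pi_{y'}$ and $y=y'$, so the map $y\mapsto y+\pi_y$ is injective.

  If the dimension drops, there is a vector $\nu$ that vanishes outside $J$ such that $\inner{\nu}{\cdot}$ is constant on $F_j(\lambda)$ for each $j\in I\setminus\{i\}$, but not on $F_i(\lambda)$. For large $L$, we apply the above construction once with the weights $w_y+L\nu$ and once with $w_y-L\nu$. The function $\inner{\nu}{\cdot}$ takes different constant values on the images of the two injections. These images are therefore disjoint.

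  (ii) Only the inclusion needs a proof. If $w'$ is $\lambda'$-admissible and $\varepsilon'>0$ is small, then $w+\varepsilon'w'$ is $\lambda$-admissible. Its minimizers on $F_i(\lambda)$ are the minimizers of $w'$ on $F_i(\lambda')$.

  (iii) The set is clearly nonempty. By (i), we may assume $I=[n]$. If $w$ is $\lambda$-admissible, then $\lambda+\varepsilon w$ is strictly positive for small $\varepsilon>0$. Thus, all members of $\cV(\lambda,[n])$ are supported values.
\end{proof}

We fix an integer $t\ge2$, to be chosen later, and define
\begin{gather*}
  \ell:=\lceil\log N\rceil,\qquad M:=\lfloor N^{1/t}\rfloor+1,\qquad Q:=(2t)!,\qquad \delta:=4M\ell(\ell+2),\\
  \kappa:=2tMQ\delta+\ell,\qquad \tau:=\delta+\kappa+t\kappa(2t+1)^t .
\end{gather*}
In particular,
\begin{equation}
  \label{eq:binom}
  \binom{tM}{t}\ge M^t>P .
\end{equation}
The next lemma shows that a large dimension is always due to few parts.

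\begin{lemma}
  \label{lem:dimension}
  For all $\lambda\ge0$ and $I\subseteq[n]$, there exists $I'\subseteq I$ with $|I\setminus I'|<tM$ and $d(\lambda,I')<t$.
\end{lemma}

\begin{proof}
  Consider a family of nonempty finite sets in a real vector space. We claim that if their sum has affine dimension at least $j$ after the removal of any fewer than $h$ sets, then their sum has at least $\binom hj$ points. This is trivial if $j=0$ or $h=0$. Otherwise, some set contains two points with difference $v\ne0$. Let $\Sigma$ be the sum of the other sets, and let $\Sigma'$ be its projection along $v$. The set $\Sigma+\{0,v\}$ has more points than $\Sigma$ on each line parallel to $v$ that meets $\Sigma$. By induction on $h$, the whole sum thus has at least
  \[
    |\Sigma|+|\Sigma'|\ge\binom{h-1}{j}+\binom{h-1}{j-1}=\binom hj
  \]
  points, which proves the claim.

  Suppose that the lemma fails, and let $J:=\supp(\lambda)$. By the claim and~\eqref{eq:binom}, the members of $\sum_{i\in I}F_i(\lambda)$ have more than $P$ distinct restrictions to $J$. The same then holds for $\sum_{i\in[n]}F_i(\lambda)$. Each member $y$ of the latter set minimizes $\lambda$ over all values, so a Pareto optimal value $y'\le y$ satisfies $y'_J=y_J$. This gives more than $P$ Pareto optimal values, a contradiction.
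\end{proof}

We call a pair $(\lambda,I)$ \emph{regular} if $d(\lambda,I)<t$ and $0\in F_i(\lambda)$ for all $i\in I$. From here through Proposition~\ref{prop:stop}, we fix a regular pair and abbreviate $J:=\supp(\lambda)$, $F_i:=F_i(\lambda)$, and $d:=d(\lambda,I)$. Let
\[
  \cC:=\sum_{i\in I}\conv(F_i) \quad\mbox{and}\quad \cK:=\{z\in\cC\mid z_J=0\},
\]
so that $0\in\cK$. For each $r\notin J$, we define an optimum and a target by
\[
  \omega(r):=\min\{z(r)\mid z\in\cK\} \quad\mbox{and}\quad \theta(r):=\max\{\omega(r),-\tau\}.
\]
A set $R\subseteq[k]\setminus J$ is \emph{attainable} if some $z\in\cK$ satisfies $z_R\le\theta_R$. Every set with at most one member is attainable. The pair $(\lambda,I)$ is \emph{final} if every $R\subseteq[k]\setminus J$ with $|R|\le t$ is attainable.

Attainability can be expressed by inequalities with small coefficients. Choose $J_0\subseteq J$ with $|J_0|=d$ so that restriction to $J_0$ is a bijection from $\mathrm{span}\{z_J\mid z\in\cC\}$ to $\Re^{J_0}$. For $R\subseteq[k]\setminus J$ with $1\le|R|\le t$, let
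\[
  \Pi_R:=\{z_{J_0\cup R}\mid z\in\cC\}+\mathrm{cone}\{\chi_r\mid r\in R\}.
\]
This polyhedron is full-dimensional in $\Re^{J_0\cup R}$, and $R$ is attainable if and only if $(0,\theta_R)\in\Pi_R$. We extend vectors in $\Re^{J_0\cup R}$ by zeros. Each facet of $\Pi_R$ is defined by an inequality
\begin{equation}
  \label{eq:facet}
  \inner{w}{x}\ge\beta(w):=\sum_{i\in I}\min_{s\in F_i}\inner{w}{s},\qquad\mbox{where } w_R\ge0 .
\end{equation}
The facet is the projection of the face of $\cC$ that minimizes $w$, plus the cone generated by the $\chi_r$ with $r\in R$ and $w(r)=0$. Its direction space is therefore spanned by vectors with entries in $\{0,\pm1\}$. Since $|J_0\cup R|<2t$, Cramer's rule allows us to assume that $w$ is integral and $\|w\|_\infty\le Q$.

We first show that a pair that is not final can be improved.

\begin{proposition}
  \label{prop:step}
  If the regular pair $(\lambda,I)$ is not final, then there exists a regular pair $(\lambda',I')$ with $I'\subseteq I$, $|I\setminus I'|\le tQ\tau+tM$, and $|\cV(\lambda',I')|\le|\cV(\lambda,I)|$, such that
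  \[
    d(\lambda',I')>d(\lambda,I) \quad\mbox{or}\quad 2|\cV(\lambda',I')|\le|\cV(\lambda,I)| .
  \]
\end{proposition}

\begin{proof}
  Let $R$ be a set with $|R|\le t$ that is not attainable. Take a facet inequality~\eqref{eq:facet} of $\Pi_R$ that is violated by $(0,\theta_R)$, and put $R':=R\cap\supp(w)$. A point $z\in\cK$ with $z_{R'}\le\theta_{R'}$ would also violate it. Hence $R'$ is not attainable, and $|R'|\ge2$.

  Let $\lambda':=\lambda+\varepsilon w$ as in Lemma~\ref{lem:monotone}(ii), so that $\supp(\lambda')=J\cup R'$. The facet has dimension $d+|R|-1$. Dropping the coordinates in $R\setminus R'$ maps it onto the projection of $\sum_{i\in I}\conv(F_i(\lambda'))$ to $J_0\cup R'$. Thus,
  \[
    d(\lambda',I)\ge d+|R'|-1>d .
  \]

  Each term of $\beta(w)$ is a nonpositive integer, and it is zero exactly when $0\in F_i(\lambda')$. Since $\beta(w)>\inner{w_R}{\theta_R}\ge-tQ\tau$, at most $tQ\tau$ indices $i\in I$ satisfy $0\notin F_i(\lambda')$. We remove these indices, and then fewer than $tM$ further ones by Lemma~\ref{lem:dimension}. This gives a regular pair $(\lambda',I')$. By Lemma~\ref{lem:monotone}, neither the change of $\lambda$ nor the removal of an index increases $|\cV|$. If $d(\lambda',I')\le d$, then one of the removals lowered the dimension, and so it at least halved $|\cV|$.
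\end{proof}

For final pairs, we need two more lemmas. The first one shows that fractional points can be rounded with a small error.

\begin{lemma}
  \label{lem:round}
  For every $\bar z\in\cK$, there exist a $\lambda$-admissible $w$ and a point $z=\sum_{i\in I}z_i\in\cK$ with $z\le\bar z$, such that each $z_i$ minimizes $w$ on $\conv(F_i)$, and $z_i\in F_i$ for all but at most $\ell$ indices. In particular, $\|z-y\|_\infty\le\ell$ for some $y\in\cV(\lambda,I)$.
\end{lemma}

\begin{proof}
  Let $z$ minimize $\sum_{r\notin J}z(r)$ over $\cC$ subject to $z_J=0$ and $z\le\bar z$. By linear programming duality, $z$ minimizes on $\cC$ some $w$ with $w(r)\ge1$ for all $r\notin J$. Take a basic solution $\xi\ge0$ of the system
  \[
    \sum_{i\in I}\sum_{s\in F_i}\xi_{is}\,s=z,\qquad \sum_{s\in F_i}\xi_{is}=1\quad(i\in I),
  \]
  and put $z_i:=\sum_s\xi_{is}s$. Every $s$ with $\xi_{is}>0$ minimizes $w$ on $F_i$. Suppose that $h$ indices have at least two such vectors, and choose the difference of two of them for each of these indices. Since $\xi$ is basic, the $h$ differences are linearly independent. They give $2^h$ distinct members of $\cV(\lambda,I)$, and hence $h\le\ell$ by Lemma~\ref{lem:monotone}(iii). To obtain $y$, choose one $s$ with $\xi_{is}>0$ for each $i$.
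\end{proof}

The second lemma is an approximate Helly-type statement: if any $t$ targets can be met together, then all of them can almost be met. Its proof uses the exponentially distributed shifts of Miller et al.~\cite{MPX13}.

\begin{lemma}
  \label{lem:helly}
  If the regular pair $(\lambda,I)$ is final, then there exists $z\in\cK$ with $z(r)\le\theta(r)+\delta$ for all $r\notin J$.
\end{lemma}

\begin{proof}
  We may assume that more than $t$ indices lie outside $J$. For $r\notin J$, let $\zeta_r$ be independent exponential random variables with mean $4M\ell$, and put $g_r(x):=x(r)-\theta(r)+\zeta_r$.

  Fix $y\in\cV(\lambda,I)$. We bound the probability that the $t+1$ largest of the numbers $g_r(y)$ lie in an interval of length $2\ell$. Condition on the set of indices of the $t$ largest numbers, and on the values of all the others. By memorylessness, the amounts by which these $t$ numbers exceed the $(t+1)$-th largest are independent, and each is stochastically at least an exponential variable with mean $4M\ell$. The probability in question is therefore at most $(2\ell/(4M\ell))^t=(2M)^{-t}$. By Lemma~\ref{lem:monotone}(iii) and~\eqref{eq:binom}, the event occurs for some $y\in\cV(\lambda,I)$ with probability at most $1/4$. Moreover, some $\zeta_r$ exceeds $\delta$ with probability at most $k\mathrm{e}^{-(\ell+2)}<1/4$. We fix shifts for which neither happens.

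  Let $z$ minimize $\max_{r\notin J}g_r$ on $\cK$, with optimal value $\sigma$. By Lemma~\ref{lem:round}, we may assume that $\|z-y\|_\infty\le\ell$ for some $y\in\cV(\lambda,I)$. Let $R:=\{r\notin J\mid g_r(z)=\sigma\}$. We have $g_r(y)\le\sigma+\ell$ for all $r\notin J$, and $g_r(y)\ge\sigma-\ell$ for all $r\in R$. By the choice of the shifts, this implies $|R|\le t$.

  Since the pair is final, some $z'\in\cK$ satisfies $g_r(z')\le\zeta_r\le\delta$ for all $r\in R$. If $\sigma>\delta$, a small move from $z$ toward $z'$ would decrease $\max_{r\notin J}g_r$. Hence $\sigma\le\delta$, and the assertion follows from $\zeta_r\ge0$.
\end{proof}

\begin{proposition}
  \label{prop:stop}
  If the regular pair $(\lambda,I)$ is final, then there exist a $\lambda$-admissible $w$ and a selection $(s_i)_{i\in I}$ with value at most $0$, such that $s_i$ minimizes $w$ on $F_i$ for all but at most $\tau$ indices.
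\end{proposition}

\begin{proof}
  Apply Lemma~\ref{lem:round} to the point given by Lemma~\ref{lem:helly}. We obtain $w$ and $z=\sum_{i\in I}z_i\in\cK$ with $z(r)\le\theta(r)+\delta$ for all $r\notin J$. Let
  \[
    I_1:=\{i\in I\mid z_i\in F_i\} \quad\mbox{and}\quad H:=\{r\notin J\mid\theta(r)=\omega(r)\}.
  \]
  Outside $J\cup H$, we have $z(r)\le-\tau+\delta$, which leaves room for errors. The coordinates in $H$ will be handled part by part.

  For $r\in H$, the point $(0,\omega(r))$ belongs to $\Pi_{\{r\}}$, and it leaves $\Pi_{\{r\}}$ if its last coordinate is decreased. It thus lies on a facet~\eqref{eq:facet} whose normal $w_r$ satisfies $1\le w_r(r)\le Q$, and so $\beta(w_r)=w_r(r)\omega(r)$. Let $B_r$ be the set of $i\in I_1$ such that $z_i$ does not minimize $w_r$ on $F_i$. Since $w_r$ is integral,
  \[
    |B_r|\le\inner{w_r}{z}-\beta(w_r)=w_r(r)\bigl(z(r)-\omega(r)\bigr)\le Q\delta .
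  \]

  We claim that $B:=\bigcup_{r\in H}B_r$ has at most $2tMQ\delta$ members. Suppose otherwise. For each $i\in B$, choose $r_i\in H$ with $i\in B_{r_i}$, and join $i$ to the other members of $B_{r_i}$. The resulting graph on $B$ has average degree at most $2Q\delta-2$. By Tur\'an's theorem, it has a stable set $A$ of size $tM$.

  Let $A'\subseteq A$ have size $t$, and put $u:=\sum_{i\in A'}w_{r_i}$. The set $\{r_i\mid i\in A'\}$ is attainable, so one point of $\cC$ minimizes all $w_{r_i}$ with $i\in A'$. These vectors therefore have a common minimizer on each $F_j$ with $j\in I$, and the minimizers of $u$ on $F_j$ are exactly the common minimizers. As $A$ is stable, for $j\in A$ the vector $z_j$ minimizes $u$ on $F_j$ if and only if $j\notin A'$. For small $\varepsilon>0$, the vector $u+\varepsilon w$ is $\lambda$-admissible. It yields a member $y_{A'}$ of $\cV(\lambda,I)$ that minimizes $u$ on $\cC$, and whose selection uses $z_j$ for all $j\in A\setminus A'$.

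  If $A''\ne A'$ is another subset of size $t$, then the selection for $y_{A''}$ uses $z_j$ for some $j\in A'$. Hence $y_{A''}$ does not minimize $u$ on $\cC$, and $y_{A''}\ne y_{A'}$. This gives $\binom{tM}{t}>P$ members of $\cV(\lambda,I)$, contrary to Lemma~\ref{lem:monotone}(iii). The claim is proved.

  Now put $s_i:=z_i$ for $i\in I_1\setminus B$, and $s_i:=0$ for the other indices in $I$, of which there are at most $\kappa$. The value of this selection differs from $z$ by at most $\kappa$ in each coordinate. In particular, its restriction $v$ to $J_0$ satisfies $\|v\|_1\le t\kappa$. By Lemma~\ref{lem:steinitz}, at most $t\kappa(2t+1)^t$ of the vectors $s_i$ have restrictions to $J_0$ that sum to $v$. We replace these vectors by $0$ as well, and denote the new value by $x$. At most $\tau-\delta$ components now differ from $z_i$.

  It remains to check that $x\le0$. Since $x\in\cC$ and $x_{J_0}=0$, we have $x_J=0$. For $r\in H$, each $s_i$ either is $0$ or minimizes $w_r$ on $F_i$, which contains $0$. Thus, $w_r(r)x(r)=\inner{w_r}{x}\le0$. Finally, for $r\notin J\cup H$, we have $x(r)\le z(r)+\tau-\delta\le0$.
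\end{proof}

Combining the two propositions, we obtain the proximity theorem. We state it for all subproblems, while $N$ still refers to the whole instance.

\begin{theorem}
  \label{theo:proximity}
  There is a function $\rho(N)=2^{\cO(\sqrt{\log N\log\log N})}$ with the following property. For every instance of~\eqref{prob:PMB} and every $I_0\subseteq[n]$, each Pareto optimal value of the subproblem on $I_0$ is attained by a base that differs in at most $\rho(N)$ parts from a supported base of this subproblem.
\end{theorem}

\begin{proof}
  Take a selection on $I_0$ that attains the given value, and translate the sets $S_i$ so that all its components are $0$. The pair $(0,I_0)$ is then regular. Starting from it, we apply Proposition~\ref{prop:step} as long as the current pair is not final. By Lemma~\ref{lem:monotone}(iii), at most $\ell$ steps halve $|\cV|$. Every other step increases the dimension, which stays between $0$ and $t-1$, so at most $t-1$ such steps occur in a row. After at most $t(\ell+1)$ steps, we thus reach a final pair $(\lambda,I)$.

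  Take $w$ and the selection from Proposition~\ref{prop:stop}, and extend the selection by $0$ on $I_0\setminus I$. Its value is at most $0$, and hence equals $0$ by Pareto optimality. For small $\varepsilon>0$, the vector $\lambda+\varepsilon w$ is strictly positive, and its minimizers on $S_i$ are the minimizers of $w$ on $F_i(\lambda)$. The selection therefore becomes supported after changing at most
  \[
    \tau+t(\ell+1)(tQ\tau+tM)=t^{\cO(t)}N^{2/t}\ell^{\cO(1)}
  \]
  components. It remains to choose $t:=1+\bigl\lceil\sqrt{\log N/\log\log N}\bigr\rceil$.
\end{proof}

Algorithm~\ref{alg:PMB} is the usual dynamic program, in the style of Nemhauser and Ullmann~\cite{NU69}. Its intermediate sets need not be bounded by the size of its output, but Theorem~\ref{theo:proximity} limits their growth. The algorithm does not need to know $N$.

\begin{algorithm}[H]
  \caption{PMB algorithm}
  \label{alg:PMB}
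  \begin{algorithmic}[1]
    \REQUIRE Parts $E_1,\ldots,E_n$, and a function $b\colon E\to\{0,1\}^k$.
    \ENSURE The set of Pareto optimal values.
    \STATE $\cZ_0\leftarrow\{0\}$
    \FOR{$i=1,\ldots,n$}
      \STATE Let $\cZ_i$ be the set of minimal vectors in $\{z+b(e)\mid z\in\cZ_{i-1},\ e\in E_i\}$.
    \ENDFOR
    \RETURN $\cZ_n$
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{theo:upper}
  Algorithm~\ref{alg:PMB} lists the Pareto optimal values of~\eqref{prob:PMB} in $2^{2^{\cO(\sqrt{\log N\log\log N})}}$ time.
\end{theorem}

\begin{proof}
  A Pareto optimal base of the subproblem on $[i]$ restricts to a Pareto optimal base of the subproblem on $[i-1]$. By induction, $\cZ_i$ is thus the Pareto optimal value set of the subproblem on $[i]$. By Theorem~\ref{theo:proximity}, each of its members is the sum of a member of $\cV(0,[i])$ and at most $\rho(N)$ vectors of the form $b(e)-b(e')$. Lemma~\ref{lem:monotone}(iii) now gives $|\cZ_i|\le P|E|^{2\rho(N)}$. With pairwise comparisons in line~3, the running time is $N^{\cO(\rho(N))}$, which has the stated form.
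\end{proof}

Lastly, we show that the distance in Theorem~\ref{theo:proximity} cannot be improved, except for the constant in the exponent.

\begin{proposition}
  \label{prop:example}
  There are instances of~\eqref{prob:PMB} with arbitrarily large $N$ and a Pareto optimal value such that every base attaining this value differs from every supported base in $2^{\Omega(\sqrt{\log N\log\log N})}$ parts.
\end{proposition}

\begin{proof}
  For large $t$, take a nonsingular $A\in\{0,1\}^{t\times t}$ and an index $j$ with $\|A^{-1}\chi_j\|_\infty=t^{(1/2+o(1))t}$~\cite{AV97}. Let $c_1,\ldots,c_t$ be the columns of $A$, and let $c_{t+1}:=\chi_j$. The integer linear relations among $c_1,\ldots,c_{t+1}$ are the integer multiples of one vector $v$, which is a nonzero integer multiple of $(-A^{-1}\chi_j,1)$. Put $q:=\|v\|_\infty$. Then $q\ge\|A^{-1}\chi_j\|_\infty$, and $q\le t!$ by Cramer's rule. Thus, $\log q=\Theta(t\log t)$.

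  Let $k:=2t+1$. For each $h\in[t+1]$, take $q-1$ parts with two elements each. The first element has the vector $(0,\mathbf{1},0)$. The second has the vector $(c_h,\mathbf{1}-c_h,0)$ if $h\le t$, and $(c_h,\mathbf{1}-c_h,1)$ if $h=t+1$. For a base, let $\xi_h\in\{0,\ldots,q-1\}$ count its second elements in the $h$-th group. Two count vectors cannot differ by a nonzero multiple of $v$, so distinct count vectors give distinct sums $\sum_h\xi_hc_h$. Because of the complemented coordinates, their values are incomparable. Hence every base is Pareto optimal, $P=q^{t+1}$, and $\log N=\Theta(t^2\log t)$.

  Given strictly positive weights $w$, let $\Delta_h$ be the weight of the second element minus that of the first in group $h$. Then $\sum_hv(h)\Delta_h=w(k)v(t+1)\ne0$, so $\Delta_h\ne0$ for some $h$. A base that minimizes $w$ has $\xi_h\in\{0,q-1\}$ for this $h$. The value with $\xi_h=\lfloor(q-1)/2\rfloor$ for all $h$ is therefore at least $\lfloor(q-1)/2\rfloor$ exchanges away from every supported base. Finally, $\log q=\Theta(\sqrt{\log N\log\log N})$.
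\end{proof}


\section{Conclusions}
\label{sec:conclusion}

We showed that, under ETH, the algorithms for an M-convex function and one binary linear function have no output-polynomial extension to arbitrarily many binary linear functions. This already holds for partition matroids with one element per part. On these matroids, the lower bound and the running time of dynamic programming differ only by a factor $\cO(\sqrt{\log\log N})$ in the topmost exponent. By Proposition~\ref{prop:example}, this factor cannot be removed by improving the distance in Theorem~\ref{theo:proximity}, and we do not know which of the two time bounds is the right one. Our upper bound relies on the fact that the parts can be optimized independently. It would be interesting to know whether it extends to graphic or transversal matroids, or to the case where one additional linear objective has arbitrary coefficients.


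\begin{thebibliography}{99}

\bibitem{AV97}
N.~Alon and V.~H. Vu.
\newblock Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs.
\newblock {\em Journal of Combinatorial Theory, Series A}, 79:133--160, 1997.

\bibitem{Beh46}
F.~A. Behrend.
\newblock On sets of integers which contain no three terms in arithmetical progression.
\newblock {\em Proceedings of the National Academy of Sciences}, 32:331--332, 1946.

\bibitem{BEMM17}
F.~B\"okler, M.~Ehrgott, C.~Morris, and P.~Mutzel.
\newblock Output-sensitive complexity of multiobjective combinatorial optimization.
\newblock {\em Journal of Multi-Criteria Decision Analysis}, 24:25--36, 2017.

\bibitem{ERW24}
F.~Eisenbrand, L.~Rohwedder, and K.~W\c{e}grzycki.
\newblock Sensitivity, proximity and FPT algorithms for exact matroid problems.
\newblock In {\em Proceedings of FOCS}, 2024. arXiv:2404.03747.

\bibitem{EW20}
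F.~Eisenbrand and R.~Weismantel.
\newblock Proximity results and faster algorithms for integer programming using the Steinitz lemma.
\newblock {\em ACM Transactions on Algorithms}, 16(1), Article 5, 2020.

\bibitem{FIN25}
E.~H. Fukuda, S.~Iwata, and I.~Nakagawa.
\newblock Biobjective optimization with M-convex functions.
\newblock arXiv:2507.23423, 2025.

\bibitem{GKS23}
J.~Gorski, K.~Klamroth, and J.~Sudhoff.
\newblock Biobjective optimization problems on matroids with binary costs.
\newblock {\em Optimization}, 72:1931--1960, 2023.

\bibitem{GS80}
V.~S. Grinberg and S.~V. Sevast'yanov.
\newblock Value of the Steinitz constant.
\newblock {\em Functional Analysis and Its Applications}, 14:125--126, 1980.

\bibitem{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
\newblock Which problems have strongly exponential complexity?
\newblock {\em Journal of Computer and System Sciences}, 63:512--530, 2001.

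\bibitem{KSS23}
K.~Klamroth, M.~Stiglmayr, and J.~Sudhoff.
\newblock Multi-objective matroid optimization with ordinal weights.
\newblock {\em Discrete Applied Mathematics}, 335:104--119, 2023.

\bibitem{LLR80}
E.~L. Lawler, J.~K. Lenstra, and A.~H.~G. Rinnooy~Kan.
\newblock Generating all maximal independent sets: NP-hardness and polynomial-time algorithms.
\newblock {\em SIAM Journal on Computing}, 9:558--565, 1980.

\bibitem{MPX13}
G.~L. Miller, R.~Peng, and S.~C. Xu.
\newblock Parallel graph decompositions using random shifts.
\newblock In {\em Proceedings of SPAA}, pages 196--203, 2013.

\bibitem{Mur96}
K.~Murota.
\newblock Valuated matroid intersection II: Algorithms.
\newblock {\em SIAM Journal on Discrete Mathematics}, 9:562--576, 1996.

\bibitem{Mur03}
K.~Murota.
\newblock {\em Discrete Convex Analysis}.
\newblock SIAM, 2003.

\bibitem{NU69}
G.~L. Nemhauser and Z.~Ullmann.
\newblock Discrete dynamic programming and capital allocation.
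\newblock {\em Management Science}, 15:494--505, 1969.

\bibitem{PY82}
C.~H. Papadimitriou and M.~Yannakakis.
\newblock The complexity of restricted spanning tree problems.
\newblock {\em Journal of the ACM}, 29:285--309, 1982.

\end{thebibliography}

\end{document}
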